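# How Many Shared Seeds Span a Good Model? A Sharp Threshold for Every Block Activation Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order federated fine-tuning can keep communication low by drawing all perturbations from a fixed pool of shared random seeds. The model then never leaves a small random search space, which also depends on which clients update which blocks. We determine how large the pool must be for this space to contain a model whose loss is within $\epsilon$ of a target at a given distance. The loss is twice continuously differentiable and may be nonconvex. In the basin of the target, we assume that its Hessian is bounded above and that each diagonal block has a bounded number of outliers and a bounded remaining positive trace. With suitable block-wise step sizes, the sufficient pool size is an explicit function of the ranks of the row submatrices of the activation matrix, up to an error independent of the model dimension. A quadratic loss shows that the leading constant is exact for a fixed number of large blocks, each with an outlier, as $\epsilon\to0$. Under this criterion full activation is the worst design, and some optimal design for $M$ blocks and $N$ clients uses at most $M+N-1$ activations. The results describe which models the pool can represent. They do not bound the time needed to find them.

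## I. Introduction

Zeroth-order optimization fine-tunes large language models with forward passes alone [2]. In federated learning it has a second benefit: when perturbations are generated from shared seeds, clients need to exchange only scalars [3], [4]. ZorBA, proposed by Meng, Tang and Wong [1], adds heterogeneous block activation. Each client updates only some of the transformer blocks, as recorded in a binary matrix $A$. This matrix is chosen to balance video memory (VRAM) against a convergence bound. The bound depends on the popularities of the blocks, that is, on how many clients activate each one. It is smallest under full activation.

However, ZorBA, like FedKSeed [3], draws every perturbation from one pool of $P$ seeds. Its experiments use $P=4096$ for up to 1.3 billion parameters. All iterates therefore lie in a small random subspace that is fixed before training starts. If this subspace contains no good model, further rounds cannot help. The bounds in [1] do not involve $P$, and the fixed-pool analysis in [5] measures the gradient only along the seed directions.

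Training in a random subspace is often observed to succeed above a critical "intrinsic" dimension [6], [7]. Existing explanations have three limitations. First, the theory in [8] rests on Gordon's escape theorem [9], which shows when a subspace misses a set. The matching guarantee of intersection requires convexity [10]. Second, the Hessian-based predictions in [8], [11] use a quadratic model of the loss. The nonconvex guarantees in [12] become dimension-free when the loss varies only along one fixed low-dimensional subspace. Third, these works treat a uniformly random subspace, whereas block activation produces a structured one.

We therefore ask: *For a nonconvex loss and a given activation matrix, how many seeds are needed before the search space contains a good model?*

This raises three questions. (i) *Does nonconvexity increase the number of seeds?* (ii) *Which property of $A$ matters?* (iii) *How should blocks be allocated?* Our contributions are as follows.

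- We define an explicit threshold $P^\star(A)$. Under pointwise block Hessian bounds in the basin of the target, and with suitable block-wise step sizes, about $P^\star(A)$ seeds suffice (Theorem 1). The Hessian eigenvectors may vary arbitrarily, and negative curvature is unrestricted.
- We prove that a quadratic loss needs about $P^\star(A)$ seeds for all step sizes, when each block is large and has an outlier, and the tolerance is small (Theorem 2). In this regime quadratics are asymptotically the worst case, including the leading constant.
- We show that the threshold depends on ranks and is not determined by popularities. Under any feasible VRAM budgets, it is minimized by a matrix whose block–client graph is a forest (Theorem 3). For identical blocks and unrestricted budgets, the minimum is smaller than under full activation by exactly the factor $\min\{M,N\}$.

Section II describes the search space, Section III presents the threshold, and Section IV optimizes the activation matrix. Section V concludes. The Appendix proves Theorems 1 and 2.

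*Notations*: $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_{op}$ is the operator norm. $\Phi$ and $\varphi$ are the standard normal distribution function and density. Gaussian vectors and matrices have independent standard normal entries. $C$ and $c$ are positive absolute constants that may change between lines.

## II. ZorBA with a Finite Seed Pool

Let $\mathcal M=\{1,\dots,M\}$ be the set of blocks and $\mathcal N=\{1,\dots,N\}$ the set of clients. A model is $w=[w_1;\dots;w_M]\in\mathbb R^d$ with $w_m\in\mathbb R^{d_m}$. The global loss is $f$. We place the pretrained model at the origin.

**Heterogeneous Block Activation:** An activation matrix is a matrix $A\in\{0,1\}^{M\times N}$ with no zero row or column, where $a_{m,n}=1$ if client $n$ activates block $m$. We write $b_m\in\mathbb R^N$ for its $m$-th row, viewed as a column vector. For $\mathcal B\subseteq\mathcal M$, let

$$r(\mathcal B)=\dim\operatorname{span}\{b_m:m\in\mathcal B\},\qquad r=r(\mathcal M).$$

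**Shared Random Seeds:** The seeds generate independent Gaussian vectors $v_1,\dots,v_P\in\mathbb R^d$. Their $m$-th blocks $v_{p,m}$ are the columns of $V_m\in\mathbb R^{d_m\times P}$. Normalizing each $v_p$, as in [1], does not change the space defined below.

**Search Space:** In round $t$, client $n$ reports a finite difference $\rho^t_{p,n}$ for each selected seed $p$. Block $m$ is updated by

$$w_m^{t+1}=w_m^t-\eta^t\alpha_m\sum_{n\in\mathcal N}a_{m,n}\sum_p\rho^t_{p,n}v_{p,m},$$

where $\alpha_m>0$ is a block-wise step size. ZorBA takes $\alpha_m$ inversely proportional to the popularity of block $m$. Whatever scalars are reported, every iterate lies in

$$\mathcal X_P(A,\alpha)=\big\{[\alpha_1V_1\Theta b_1;\dots;\alpha_MV_M\Theta b_M]:\Theta\in\mathbb R^{P\times N}\big\}.\tag{1}$$

## III. Theoretical Analysis of the Seed Pool

Fix integers $k_m\ge0$ and positive numbers $\epsilon,L,\tau_m,R_m$. Let $R^2=\sum_mR_m^2$.

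**Assumption 1.** *The loss $f$ is twice continuously differentiable, and the target $w^\star$ satisfies $\|w_m^\star\|\le R_m$ for all $m$.*

The target need not be a minimizer. Its *basin* $\Omega$ is the connected component of $\{w:f(w)<f(w^\star)+\epsilon\}$ that contains $w^\star$.

**Condition 1.** *At every $w\in\Omega$, we have $\nabla^2f(w)\preceq LI$. Moreover, for each $m$, after the $k_m$ largest eigenvalues of the diagonal block $\nabla^2_{mm}f(w)$ are removed, its remaining positive eigenvalues sum to at most $\tau_m$.*

The effective-rank condition of [1], [2] bounds the Hessian by a positive semidefinite matrix $H\preceq LI$ of trace at most $\kappa L$. If it holds on $\Omega$, then Condition 1 holds with $k_m=0$ and $\tau_m=\kappa L$.

We define the threshold

$$P^\star(A)=\min_{\substack{\epsilon_1+\dots+\epsilon_M=\epsilon\\ \epsilon_m>0}}\ \max_{\varnothing\ne\mathcal B\subseteq\mathcal M}\ \frac1{r(\mathcal B)}\sum_{m\in\mathcal B}\Big(k_m+\frac{\tau_mR_m^2}{2\epsilon_m}\Big).\tag{2}$$

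The summand is the number of dimensions that block $m$ demands when it may add $\epsilon_m$ to the loss. A pool of $P$ seeds supplies at most $P\,r(\mathcal B)$ dimensions to the blocks in $\mathcal B$.

**Theorem 1.** (Sufficient pool size) *Let $A$ be an activation matrix, $P^\star=P^\star(A)$, and $\ell=\log\big(M(P^\star+2)(1+LR^2/\epsilon)\big)$. There are step sizes $\alpha$, depending only on $A$ and the fixed parameters, with the following property. For every $(f,w^\star)$ satisfying Assumption 1 and Condition 1, and every $\delta\in(0,1/2]$, if*

$$\sqrt P\ge\sqrt{P^\star}+C\sqrt{M^3\ell+\log(1/\delta)},\tag{3}$$

*then $\mathcal X_P(A,\alpha)$ meets $\Omega$ with probability at least $1-\delta$.*

*Sketch of proof.* A Brownian motion started at $w^\star$ stays in the basin for a controlled time if the current gradient and outlier directions are frozen. A second-moment bound shows that this walk behaves no worse than one with fixed frozen directions. The ranks enter when we put the rows of $A$ in isotropic position. Gordon's inequality then converts spare dimensions into the displacement from the origin to $w^\star$. This gives a small probability of success, which symmetry of the seeds raises to $1-\delta$. The full proof is in the Appendix.

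**Theorem 2.** (Necessary pool size) *Let $A$ be an activation matrix, $P^\star=P^\star(A)$, and $\beta\in(0,1)$. Suppose that for all $m$,*

$$k_m\ge1,\qquad 2\epsilon\le\beta^2LR_m^2,\qquad d_m-k_m\ge\max\{P^\star/\beta^2,\ \tau_m/L\}.$$

*There is a convex quadratic $f$ with minimizer $w^\star$, satisfying Assumption 1 and Condition 1, with the following property. If $\delta\in(0,1/2]$ and*

$$\sqrt P\le(1-\beta)^2\sqrt{P^\star}-C\sqrt{M\log(M/\delta)},\tag{4}$$

*then, with probability at least $1-\delta$, we have $f\ge f(w^\star)+\epsilon$ on $\mathcal X_P(A,\alpha)$ for all $\alpha$ simultaneously.*

*Sketch of proof.* By Gaussian comparison, the coefficient vector of each block must correlate strongly with an independent Gaussian vector. The coefficient vectors of $\mathcal B$ span at most $r(\mathcal B)$ dimensions, which limits the sum of the squared correlations. The full proof is in the Appendix.

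Suppose that $M$ and $\delta$ are fixed, all $k_m\ge1$, and the blocks are large enough. Suppose also that $\epsilon/(LR_m^2)\to0$ for all $m$ and $\log(LR^2/\epsilon)=o(P^\star)$. These two limits hold, for instance, when $\epsilon\to0$ with $k_m,\tau_m,R_m,L$ fixed. The theorems then show that the worst-case pool size under the best step sizes is $(1+o(1))P^\star(A)$.

**Remark 1.** *If $r=M$, the space (1) does not depend on $\alpha$, so Theorem 1 applies to ZorBA's own step sizes. For $M=1$, it bounds the dimension at which a uniformly random subspace meets a nonconvex basin by $k_1+\tau_1R^2/(2\epsilon)$, to leading order.*

As an example, take $M=N=4$ and identical blocks with parameters $k$ and $\tau$. Let $D=k+\tau R^2/(2\epsilon)$. The table compares $P^\star(A)$ with the popularity index $\Lambda(A)$ minimized in [1].

| Blocks activated by the four clients | $\Lambda(A)$ | $r$ | $P^\star(A)$ |
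|---|---|---|---|
| 1234, 1234, 1234, 1234 | 1/4 | 1 | $4D$ |
| 12, 12, 34, 34 | 1 | 2 | $2D$ |
| 12, 23, 34, 41 | 1 | 3 | $4D/3$ |
| 1, 2, 3, 4 | 4 | 4 | $D$ |

**Observation 1.** *The two middle designs have the same popularities and the same VRAM usage, but different thresholds.*

**Observation 2.** *Full activation has $r(\mathcal B)=1$ for every nonempty $\mathcal B$, so it always has the largest threshold. By the Cauchy–Schwarz inequality, this threshold is*

$$P_{\rm full}=\sum_mk_m+\frac1{2\epsilon}\Big(\sum_mR_m\sqrt{\tau_m}\Big)^2.$$

**Observation 3.** *Taking $\mathcal B=\mathcal M$ gives $rP^\star(A)\ge P_{\rm full}$. Block activation saves seeds by attaching $r$ coefficients to each one. It does not reduce the total number of coefficients.*

## IV. Problem Formulation and Optimal Block Activation

### A. Problem Formulation

In the VRAM model of [1], client $n$ can activate at most $\lambda_n\ge1$ blocks. We consider the following problem over activation matrices:

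$$\mathcal P_1:\quad\underset{A}{\text{minimize}}\ \ P^\star(A)\quad\text{subject to}\quad\sum_ma_{m,n}\le\lambda_n,\quad n\in\mathcal N.$$

### B. Optimality of Forests

We identify an activation matrix with its bipartite graph on blocks and clients. The next theorem gives the best threshold obtainable from a design by deactivating blocks.

**Theorem 3.** (Optimal deactivation) *Let $\bar A$ be an activation matrix, and let $\nu(\mathcal B)$ be the size of a largest matching between $\mathcal B$ and the clients in $\bar A$. Let $P^\circ$ be the value of (2) with $\nu(\mathcal B)$ in place of $r(\mathcal B)$. Every activation matrix $A\le\bar A$ (entrywise) has $P^\star(A)\ge P^\circ$, and some forest $A\le\bar A$ attains equality.*

*Proof.* Every nonsingular square submatrix contains a perfect matching. Hence $r(\mathcal B)\le\nu(\mathcal B)$ for $A\le\bar A$, which proves the inequality.

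Take a split $(\epsilon_m)$ attaining $P^\circ$, and put $x_m=\big(k_m+\tau_mR_m^2/(2\epsilon_m)\big)/P^\circ$. Then $0<x_m\le1$, and $\sum_{m\in\mathcal B}x_m$ is at most the number of clients adjacent to $\mathcal B$. By the max-flow min-cut theorem, there is a nonnegative matrix supported on $\bar A$ with row sums $x_m$ and column sums at most one.

While its support contains a cycle, alternately add and subtract a constant along the cycle until an entry vanishes. This preserves all row and column sums. Let $A$ be the final support, and attach each isolated client by one edge of $\bar A$. Then $A$ is a forest.

The rows in $\mathcal B$ carry a fractional matching of value $\sum_{m\in\mathcal B}x_m$. Since the graph is bipartite, they have an integral matching at least as large. A forest has at most one perfect matching, so the square submatrix on the matched vertices has determinant $\pm1$. Thus $r(\mathcal B)\ge\sum_{m\in\mathcal B}x_m$ for all $\mathcal B$, and $P^\star(A)\le P^\circ$. ∎

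**Corollary 1.**

1. *If $\mathcal P_1$ is feasible, it has a solution with at most $M+N-1$ activations.*
2. *If $N\ge M$, every activation matrix with one block per client solves $\mathcal P_1$.*
3. *If all blocks have the same parameters and all $\lambda_n=M$, the optimal value is $P_{\rm full}/\min\{M,N\}$.*

*Proof.* For part 1, apply Theorem 3 to a solution. In part 2, the rows have disjoint supports, so $r(\mathcal B)=|\mathcal B|$, the largest possible value. For part 3, let $\bar A$ be the all-ones matrix, so that $\nu(\mathcal B)=\min\{|\mathcal B|,N\}$. The equal split gives the upper bound, and Observation 3 gives the lower bound. ∎

## V. Conclusion

We determined, to leading order and with tuned block-wise step sizes, how many shared seeds are needed to span a good model under every activation matrix. Under pointwise Hessian bounds in the basin, nonconvex losses need no more seeds than the worst quadratic. When $N\ge M$, the design with the least VRAM usage also has the smallest threshold.

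Our criterion does not include the bias caused by heterogeneous client data, for which popularities remain relevant. We also do not show that training finds the model supplied by Theorem 1. The exact threshold for untuned step sizes when $r<M$ remains open.

## References

[1] C. Meng, M. Tang, and V. W. S. Wong, "ZorBA: Zeroth-order federated fine-tuning of LLMs with heterogeneous block activation," arXiv:2603.04436, 2026.

[2] S. Malladi et al., "Fine-tuning language models with just forward passes," *NeurIPS*, 2023.

[3] Z. Qin et al., "Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes," *ICML*, 2024.

[4] Z. Li, B. Ying, Z. Liu, C. Dong, and H. Yang, "Achieving dimension-free communication in federated learning via zeroth-order optimization," arXiv:2405.15861, 2024.

[5] W. Yin, Y. Yao, F. Dressler, D. Wang, and Y. Tao, "Efficient exact unlearning for federated zeroth-order optimization," arXiv:2610.35211, 2026.

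[6] C. Li, H. Farkhoor, R. Liu, and J. Yosinski, "Measuring the intrinsic dimension of objective landscapes," *ICLR*, 2018.

[7] A. Aghajanyan, S. Gupta, and L. Zettlemoyer, "Intrinsic dimensionality explains the effectiveness of language model fine-tuning," *ACL*, 2021.

[8] B. W. Larsen, S. Fort, N. Becker, and S. Ganguli, "How many degrees of freedom do we need to train deep networks: A loss landscape perspective," *ICLR*, 2022.

[9] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

[10] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[11] A. Cheng, A. Eslamian, J. Cheng, M. Zargham, and Q. Cheng, "Predicting when random low-dimensional reparameterizations train neural networks," arXiv:2608.12597, 2026.

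[12] C. Cartis, E. Massart, and A. Otemissov, "Global optimization using random embeddings," arXiv:2107.12102, 2021.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[14] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, 1985.

[15] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, 1998.

[16] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," *Combinatorial Structures and Their Applications*, 1970.

[17] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *FOCS*, 2012.

[18] B. Klartag, "Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets," arXiv:1702.02315, 2017.

[19] T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.

[20] E. Friedgut and G. Kalai, "Every monotone graph property has a sharp threshold," *Proc. Amer. Math. Soc.*, 1996.

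[21] B. Rossman, "Thresholds in the lattice of subspaces of $\mathbb F_q^n$," *LATIN*, 2020.

[22] D. Akhtiamov et al., "A novel Gaussian min-max theorem and its applications," arXiv:2402.07356, 2024.

## Appendix

We use three known facts.

**(F1) Concentration and isoperimetry** [13]. A 1-Lipschitz function of a Gaussian vector exceeds its mean by $t\ge0$ with probability at most $e^{-t^2/2}$. The $t$-neighborhood of a set of Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+t)$. A Gaussian $g\in\mathbb R^n$ has $\mathbb E\|g\|\ge\sqrt n-1$. For a Gaussian $G\in\mathbb R^{n\times P}$, each of the bounds

$$\|G\|_{op}\le\sqrt n+\sqrt P+t,\qquad\min_{\|z\|=1}\|Gz\|\ge\sqrt n-\sqrt P-t$$

fails with probability at most $e^{-t^2/2}$.

**(F2) Gordon's comparison** [9]. Let $G\in\mathbb R^{n\times P}$, $g\in\mathbb R^n$, $\xi\in\mathbb R^P$ and $\gamma\in\mathbb R$ be independent Gaussians. For any fixed family of triples $(z,y,a)\in\mathbb R^P\times\mathbb R^n\times\mathbb R$ with $\|z\|=1$,

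$$\Pr\big(\exists(z,y,a):\|Gz-y\|+\gamma<a\big)\le\Pr\big(\exists(z,y,a):\|g-y\|-\langle\xi,z\rangle<a\big).$$

In particular, $\mathbb E\min_{z\in\Sigma}\|Gz\|\ge\mathbb E\|g\|-\mathbb E\max_{z\in\Sigma}\langle\xi,z\rangle$ for every nonempty compact set $\Sigma$ of unit vectors.

**(F3) Borell's theorem** [14]. Let $Y,Y'$ be Gaussian vectors with coordinatewise correlation $\rho\in(0,1)$. Among sets of a given Gaussian measure, a half-space maximizes the probability of containing both vectors.

### Proof of Theorem 1

We need five lemmas. The first is a form of Barthe's isotropic position theorem [15].

**Lemma 1.** (Isotropic position) *Let $n_m>0$, and suppose $S>\sum_{m\in\mathcal B}n_m/r(\mathcal B)$ for all nonempty $\mathcal B$. There is $T\in\mathbb R^{r\times N}$ with all $Tb_m\ne0$ such that the unit vectors $u_m=Tb_m/\|Tb_m\|$ satisfy $\sum_mn_mu_mu_m^\top\preceq SI$.*

*Proof.* Identify the span of the $b_m$ with $\mathbb R^r$. By Edmonds' theorem [16], the set

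$$\Big\{x\ge0:\sum_{m\in\mathcal B}x_m\le r(\mathcal B)\text{ for all }\mathcal B\Big\}$$

is the convex hull of the indicator vectors of linearly independent sets of rows. Each such set extends to a basis. Since the hypothesis is strict, some $x$ in the relative interior of the convex hull of the basis indicators has $x_m\ge n_m/S$ for all $m$.

Let $\Gamma(\vartheta)=\sum_me^{\vartheta_m}b_mb_m^\top$. By the Cauchy–Binet formula, $\det\Gamma$ is a sum over bases $\mathcal I$ of positive multiples of $\exp(\sum_{m\in\mathcal I}\vartheta_m)$. Thus $\log\det\Gamma$ is the log-partition function of a finite exponential family, and its gradient takes every value in that relative interior.

Choose $\vartheta$ with gradient $x$, and put $T=\Gamma^{-1/2}$. Then $x_m=e^{\vartheta_m}\|Tb_m\|^2$, so $\sum_mx_mu_mu_m^\top=I$. ∎

Let $E=E_1\oplus\dots\oplus E_M$ be a Euclidean space with a standard Brownian motion $W$. An *$(n_m)$-frozen walk* is a process

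$$X_t=\int_0^t(I-\Pi_s)\,dW_s,$$

where $\Pi_s$ is a predictable block-diagonal orthogonal projection whose $m$-th block has rank at most $n_m$. Related constrained walks appear in [17], [18].

**Lemma 2.** (Walking inside a basin) *Let $g\in C^2(E)$ and $0\le a'<a$. Let $\mathcal K$ be the component of $\{g<g(0)+a\}$ containing $0$. Suppose each $y\in\mathcal K$ has a block-diagonal orthogonal projection $\Pi(y)$, with block ranks at most $n_m$, such that*

$$(I-\Pi(y))\nabla g(y)=0,\qquad\operatorname{tr}\big[(I-\Pi(y))\nabla^2g(y)\big]\le2a'.$$

*Then some $(n_m)$-frozen walk and some compact $\mathcal K_0\subset\mathcal K$ satisfy $\Pr(X_1\in\mathcal K_0)\ge1/2$.*

*Proof.* Partition $E$ into cubes of side $h$. In each cube meeting $\mathcal K$, choose a point of $\mathcal K$ as its anchor. For $t\in(ih,(i+1)h]$, let $\Pi_t=\Pi(y_t)$, where $y_t$ is the anchor of the cube containing $X_{ih}$. If there is no anchor, let $\Pi_t=0$.

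Let $\sigma$ be the minimum of $1$ and the exit time from $\mathcal K$. For $0<t\le\sigma$ the anchor exists, and

$$\|X_t-y_t\|\le h\sqrt{\dim E}+\|W_t-W_{ih}\|.$$

As $h\to0$, this tends to zero uniformly in $t$, in probability. Doob's inequality gives $\mathbb E\sup_{t\le1}\|X_t\|^2\le4\dim E$, and $\nabla g,\nabla^2g$ are uniformly continuous on bounded sets. Hence, uniformly on $(0,\sigma]$ and in probability,

$$(I-\Pi_t)\nabla g(X_t)\to0,\qquad\operatorname{tr}\big[(I-\Pi_t)\nabla^2g(X_t)\big]\le2a'+o(1).$$

In Itô's formula for $g(X_\sigma)$, the quadratic variation of the martingale term therefore tends to zero. It follows that $g(X_\sigma)\le g(0)+a'+o(1)$ in probability.

Since $g=g(0)+a$ on $\partial\mathcal K$, the probability of exiting by time $1$ tends to zero. Fix $h$ with $\Pr(X_1\in\mathcal K)>1/2$, and obtain $\mathcal K_0$ by inner regularity. ∎

A *frame* is a matrix $Z\in\mathbb R^{P\times r}$ with $Z^\top Z=I$.

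**Lemma 3.** (Hitting a frozen walk) *Let $X$ be an $(n_m)$-frozen walk, and let $\mathcal K_0$ be closed with $\Pr(X_1\in\mathcal K_0)\ge1/2$. Let $u_m\in\mathbb R^r$ be unit vectors with $\sum_mn_mu_mu_m^\top\preceq(P-2r)I$. Let $G_m:\mathbb R^P\to E_m$ be independent Gaussian matrices. With probability at least $\frac14P^{-r^2}$, some frame $Z$ satisfies $Y(Z):=(G_mZu_m)_m\in\mathcal K_0$.*

*Proof. Step 1: comparison with fixed frozen directions.* For $\rho\in(-1,1)^M$ and $t\in[0,1]$, define

$$\Psi^\rho_t(x,x')=\prod_m(1-\rho_m^2t^2)^{-\frac{\dim E_m}2}\exp\Big(\frac{2\rho_m\langle x_m,x_m'\rangle-\rho_m^2t(\|x_m\|^2+\|x_m'\|^2)}{2(1-\rho_m^2t^2)}\Big).$$

At $t=1$ this is the Mehler kernel. It is the density of a pair of Gaussian vectors with correlation $\rho_m$ in block $m$, relative to an independent pair.

Direct differentiation gives $\partial_t\Psi+\frac12(\Delta_x+\Delta_{x'})\Psi=0$. With $c_m(t)=\rho_m^2t/(1-\rho_m^2t^2)$, we also have

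$$\nabla_x^2\Psi\succeq\Psi\,\nabla_x^2\log\Psi=-\Psi\bigoplus_mc_m(t)I,$$

and likewise in $x'$. Let $X'$ be an independent copy of $X$. By Itô's formula, the drift of $\Psi_t^\rho(X_t,X_t')$ is

$$-\tfrac12\operatorname{tr}(\Pi_t\nabla_x^2\Psi)-\tfrac12\operatorname{tr}(\Pi_t'\nabla_{x'}^2\Psi)\le\Psi\sum_mn_mc_m(t).$$

So $\Psi_t^\rho(X_t,X_t')\prod_m(1-\rho_m^2t^2)^{n_m/2}$ is a nonnegative local supermartingale that starts at $1$. By Fatou's lemma,

$$\mathbb E\,\Psi_1^\rho(X_1,X_1')\le\prod_m(1-\rho_m^2)^{-n_m/2}.\tag{5}$$

*Step 2: averaging over frames.* Let $Z,Z'$ be independent uniform frames. Put $Q=Z^\top Z'$, $H=I-Q^\top Q$ and $\rho_m=u_m^\top Qu_m$. Since $P\ge2r$, we have $0\prec H\preceq I$ almost surely. By the Cauchy–Schwarz and Jensen inequalities,

$$\log(1-\rho_m^2)\ge\log(u_m^\top Hu_m)\ge u_m^\top(\log H)u_m.$$

The hypothesis on the $u_m$ therefore bounds the right side of (5) by $(\det H)^{-s}$, where $s=(P-2r)/2$.

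The variable $\det H$ has Wilks' distribution [19, Sec. 8.4]. It is a product of independent $\mathrm{Beta}(a_i,r/2)$ variables with $a_i=(P-r-i+1)/2$, for $i=1,\dots,r$. The moment of order $-s$ of the $i$-th factor is

$$\frac{\Gamma(a_i+r/2)}{\Gamma(a_i)}\cdot\frac{\Gamma(a_i-s)}{\Gamma(a_i-s+r/2)}\le(P/2)^{r/2}\cdot2\le P^r.$$

Here we used $\Gamma(a+b)/\Gamma(a)\le(a+b)^b$ and the fact that $2(a_i-s)$ is a positive integer. Hence

$$\mathbb E\prod_m(1-\rho_m^2)^{-n_m/2}\le P^{r^2}.\tag{6}$$

*Step 3: second moment.* Let $\mathcal U$ be an open neighborhood of $\mathcal K_0$, and let $0<\varrho<1$. Let $h$ be the density, relative to Gaussian measure, of $\varrho X_1+\sqrt{1-\varrho^2}\,Y_0$, where $Y_0$ is an independent Gaussian. Define

$$U=\mathbb E_Z\big[h(Y(Z))\,\mathbf 1\{Y(Z)\in\mathcal U\}\big].$$

For each frame, $Y(Z)$ is Gaussian, so $\liminf_{\varrho\to1}\mathbb EU\ge1/2$.

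For two fixed frames, $Y(Z)$ and $Y(Z')$ have correlation $\rho_m$ in block $m$. The semigroup property of Mehler kernels gives

$$\mathbb E\big[h(Y(Z))h(Y(Z'))\big]=\mathbb E\,\Psi_1^{\varrho^2\rho}(X_1,X_1').$$

By (5) and (6), $\mathbb EU^2\le P^{r^2}$. We apply $\Pr(U>0)\ge(\mathbb EU)^2/\mathbb EU^2$ and let $\varrho\to1$. The set of all $Y(Z)$ thus meets $\mathcal U$ with probability at least $\frac14P^{-r^2}$. This set is compact, so shrinking $\mathcal U$ to $\mathcal K_0$ proves the lemma. ∎

**Lemma 4.** (Trading constraints for displacement) *Let $\Sigma\subset\mathbb R^P$ be a compact set of unit vectors. Let $G\in\mathbb R^{j\times P}$ and $\xi\in\mathbb R^P$ be Gaussian. Suppose that $\mu\ge0$,*

$$\Pr(\Sigma\cap\ker G\ne\varnothing)\ge q>0,\qquad\sqrt j\ge\mu+4+\sqrt{2\log(1/q)}.$$

*Then, for each $\zeta\in(0,1]$ and each sign $\varsigma$, with probability at least $\zeta/11$ some $z\in\Sigma$ satisfies $0\le\varsigma(\langle\xi,z\rangle-\mu)\le\zeta$.*

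*Proof.* The function $\min_{z\in\Sigma}\|Gz\|$ is 1-Lipschitz in $G$ and vanishes with probability at least $q$. By (F1), its mean is at most $\sqrt{2\log(1/q)}$. By (F2), $\mathbb E\max_{z\in\Sigma}\langle\xi,z\rangle\ge\mu+3$.

Choose finitely many points $z_1,z_2,\ldots\in\Sigma$ whose expected maximum is at least $\mu+2$. Put $Y_i=\max_{l\le i}\langle\xi,z_l\rangle$ and $Y_0=-\infty$. The probability $\Pr(Y_i>\mu)$ starts at zero and rises by at most $1/2$ per step. By (F1), its final value is at least $1-e^{-2}$. It therefore lies in $[1/4,3/4]$ for some $i$.

Apply isoperimetry to $\{Y_i\le\mu\}$ and to its complement. Since $Y_i$ is 1-Lipschitz and $\Phi^{-1}(3/4)<0.68$, it falls in each of $[\mu,\mu+\zeta]$ and $[\mu-\zeta,\mu]$ with probability at least $\zeta\varphi(1.68)\ge\zeta/11$. ∎

The last lemma follows the principle that symmetry forces a sharp threshold [20], [21].

**Lemma 5.** (Amplification) *Let $F_n(v_1,\dots,v_n)\in\{0,1\}$ be Borel functions with $F_n\le F_{n+1}$. Suppose each $F_n$ is unchanged when $[v_1,\dots,v_n]$ is multiplied on the right by an orthogonal matrix. Let $q_n=\mathbb EF_n$ and $\delta\in(0,1/2]$. If $q_{P_0}\ge\delta$ and $\sqrt P\ge\sqrt{P_0}+C\sqrt{\log(1/\delta)}$, then $q_P\ge1-\delta$.*

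*Proof.* Fix $n\ge2$. In this proof, norms of scalar functions are Gaussian $L^2$ norms. Write $F_n=\sum_jF^{(j)}$, where $F^{(j)}$ is the Hermite component of degree $j$. Each component inherits the invariance.

Let $G$ be a nonzero component of degree $j\ge1$, normalized to have norm one. Its squared Hermite coefficients define a random multi-index. Let $J_i$ be the degree of this multi-index in $v_i$. The $J_i$ are exchangeable and sum to $j$. With $x=j/n$, this gives $\mathbb EJ_1=x$ and $\mathbb EJ_1J_2\le x^2$.

Define $\mathsf D_{ab}G=\langle v_a,\nabla_bG\rangle-\nabla_a\cdot\nabla_bG$, where $\nabla_a$ acts on $v_a$. The operator $\mathsf D_{aa}$ multiplies each Hermite basis function by its degree in $v_a$. The orthogonal substitution $(v_1,v_2)\mapsto(v_1+v_2,v_1-v_2)/\sqrt2$ fixes $G$ and turns $\mathsf D_{11}-\mathsf D_{22}$ into $\mathsf D_{12}+\mathsf D_{21}$. Hence

$$\mathbb E(J_1-J_2)^2=\|(\mathsf D_{12}+\mathsf D_{21})G\|^2.$$

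For a polynomial vector field $\psi$, Gaussian integration by parts gives

$$\mathbb E(\langle v,\psi\rangle-\operatorname{div}\psi)^2\le\mathbb E\|\psi\|^2+\mathbb E\|\nabla\psi\|_F^2.$$

Thus $\|\mathsf D_{12}G\|^2$ and $\|\mathsf D_{21}G\|^2$ are each at most $x+\mathbb EJ_1J_2$. It follows that $\mathbb EJ_1^2\le2x+3x^2$. By the Cauchy–Schwarz inequality,

$$\Pr(J_n\ge1)\ge\frac x{2+3x}\ge\frac{1-e^{-x}}5.$$

Since $F_{n-1}$ has no Hermite coefficient involving $v_n$,

$$q_n-q_{n-1}=\|F_n-F_{n-1}\|^2\ge\frac15\sum_j(1-e^{-j/n})\|F^{(j)}\|^2.$$

The sum is the probability that $F_n$ takes the values $1$ and $0$, in that order, on two inputs with correlation $\rho=e^{-1/n}$. Suppose $0<q_n<1$ and let $a_n=\Phi^{-1}(q_n)$. By (F3), the sum is at least its value for a half-space, which is

$$\frac1{2\pi}\int_0^{\arccos\rho}\exp\Big(-\frac{a_n^2}{1+\cos\vartheta}\Big)d\vartheta.$$

We have $\arccos\rho\ge n^{-1/2}$, and $1/(1+\cos\vartheta)\le(1+\vartheta^2)/2$ on $[0,1]$. Integrating only up to $(n+a_n^2)^{-1/2}$ yields

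$$q_n-q_{n-1}\ge\frac{c\,\varphi(a_n)}{\sqrt{n+a_n^2}}.\tag{7}$$

Now suppose $q_P<1-\delta$, and put $b=\sqrt{2\log(1/\delta)}$. Then $|a_n|\le b$ for $P_0\le n\le P$. For $0\le h\le1/b$, we have $\Phi(a_n)-\Phi(a_n-h)\le eh\varphi(a_n)$. So (7) gives $a_n-a_{n-1}\ge c/\sqrt{P+b^2}$ for $P_0<n\le P$.

Summing gives $P-P_0\le Cb\sqrt{P+b^2}$, and hence $\sqrt P\le\sqrt{P_0}+Cb$. This contradicts the hypothesis when its constant is large enough. ∎

We now prove Theorem 1.

*Step 1: parameters and step sizes.* Take a split attaining (2), and define

$$\theta_m=\frac{\tau_mR_m^2}{2\epsilon_m},\qquad s_m=\frac{R_m}{\sqrt{\theta_m+2}},\qquad\epsilon'=\frac\epsilon{P^\star+2},\qquad\zeta=\min\Big\{1,\sqrt{\frac{\epsilon'}{LR^2}}\Big\}.$$

Singleton sets in (2) give $\theta_m\le P^\star$. Therefore

$$\frac12\sum_m\tau_ms_m^2=\sum_m\frac{\epsilon_m\theta_m}{\theta_m+2}\le\epsilon-2\epsilon'.\tag{8}$$

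Let $\omega=C_1M\sqrt\ell$, where $C_1\ge1$ is chosen below. Set

$$j_m=\big\lceil(\sqrt{\theta_m}+\omega)^2\big\rceil,\qquad n_m=k_m+1+j_m,$$

$$P_0=\big\lceil(\sqrt{P^\star}+(\omega+2)\sqrt M)^2\big\rceil+2r+1.$$

We have $\sqrt{n_m}\le\sqrt{k_m+\theta_m}+\omega+2$. By Minkowski's inequality and (2), $\sum_{m\in\mathcal B}n_m/r(\mathcal B)<P_0-2r$ for all nonempty $\mathcal B$. Lemma 1 gives $T$ and unit vectors $u_m$ with $\sum_mn_mu_mu_m^\top\preceq(P_0-2r)I$.

We choose $\alpha_m=s_m/\|Tb_m\|$, which does not depend on $f$ or $w^\star$. Taking $\Theta=ZT$ in (1) shows that

$$(s_mV_mZu_m)_m\in\mathcal X_{P_0}(A,\alpha)\quad\text{for every frame }Z.\tag{9}$$

For $0\le i\le M$, put $\pi_i=2^{-M-2}P_0^{-r^2}(\zeta/22)^i$. We have $\ell\ge\log2$, $\log(1/\zeta)\le\ell$ and $\log P_0\le C(\ell+\log C_1)$. Hence $\log(2/\pi_M)\le CM^2(\ell+\log C_1)$. We fix $C_1$ to be an absolute constant so large that

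$$\omega\ge6+\sqrt{2\log(2/\pi_M)}.\tag{10}$$

*Step 2: a walk in the basin.* Write $w_m^\star=s_m\mu_me_m$, where $e_m$ is a unit vector and $0\le\mu_m\le\sqrt{\theta_m+2}$. For $y\in\bigoplus_me_m^\perp$, put

$$w(y)=w^\star+(s_my_m)_m,\qquad g(y)=f(w(y)).$$

Let $\mathcal K$ be the component of $\{g<g(0)+\epsilon-\epsilon'\}$ containing $0$. Then $w(\mathcal K)\subset\Omega$.

For $y\in\mathcal K$, take the block gradient $\nabla_mf(w(y))$ and the $k_m$ leading eigenvectors of $\nabla^2_{mm}f(w(y))$, or all eigenvectors if $k_m>d_m$. Project them onto $e_m^\perp$, and let $\Pi_m(y)$ project onto the span of the results.

The complement of this span in $e_m^\perp$ is orthogonal to the original vectors. By Condition 1, the block Hessian has trace at most $\tau_m$ on it. By (8), Lemma 2 applies with $a=\epsilon-\epsilon'$ and $a'=\epsilon-2\epsilon'$. It gives a $(k_m+1)$-frozen walk that ends in a compact set $\mathcal K_0\subset\mathcal K$ with probability at least $1/2$.

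*Step 3: hitting with auxiliary constraints.* Decompose $V_m=e_m\xi_m^\top+V_m'$, where $\xi_m\in\mathbb R^{P_0}$ and $V_m':\mathbb R^{P_0}\to e_m^\perp$ are independent Gaussians. Let $G_m\in\mathbb R^{j_m\times P_0}$ be further independent Gaussian matrices.

Append $j_m$ permanently frozen coordinates to block $m$ of the walk, and apply Lemma 3 to the stacked matrices $[V_m';G_m]$. With probability at least $\frac14P_0^{-r^2}$, some frame satisfies

$$y(Z):=(V_m'Zu_m)_m\in\mathcal K_0,\qquad G_mZu_m=0\ \text{ for all }m.$$

The set $\mathcal K_0$ is covered by the $2^M$ compact sets

$$\mathcal K_\varsigma=\{y\in\mathcal K_0:\varsigma_m\langle\nabla_mf(w(y)),e_m\rangle\le0\text{ for all }m\},\qquad\varsigma\in\{\pm1\}^M.$$

Fix $\varsigma$ for which the preceding event, with $\mathcal K_\varsigma$ in place of $\mathcal K_0$, has probability at least $\pi_0$.

*Step 4: replacing the auxiliary constraints.* Let $\mathcal E_i$ be the event that some frame satisfies $y(Z)\in\mathcal K_\varsigma$ together with the $M$ constraints

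$$0\le\varsigma_m(\langle\xi_m,Zu_m\rangle-\mu_m)\le\zeta\quad(m\le i),\qquad G_mZu_m=0\quad(m>i).$$

We show by induction that $\Pr(\mathcal E_i)\ge\pi_i$. Step 3 gives the case $i=0$.

For $i\ge1$, condition on all variables except $G_i$ and $\xi_i$. Consider the frames that satisfy $y(Z)\in\mathcal K_\varsigma$ and the constraints with $m\ne i$. Let $\Sigma$ be the compact set of their vectors $Zu_i$. Then $\mathcal E_{i-1}$ is the event that $\Sigma$ meets $\ker G_i$.

By induction, its conditional probability is at least $\pi_{i-1}/2$ on an event of probability at least $\pi_{i-1}/2$. Since $\sqrt{j_i}\ge\mu_i+\omega-2$, inequality (10) lets us apply Lemma 4 on that event. Thus $\Pr(\mathcal E_i)\ge\pi_{i-1}\zeta/22=\pi_i$.

*Step 5: conclusion.* On $\mathcal E_M$, take a frame that satisfies all the constraints. The point (9) equals $w(y(Z))+h$, where

$$h_m=s_m(\langle\xi_m,Zu_m\rangle-\mu_m)e_m.$$

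The signs give $\langle\nabla f(w(y(Z))),h\rangle\le0$, and the choice of $\zeta$ gives $L\|h\|^2/2\le\epsilon'/4$.

Follow the segment from $w(y(Z))$ to this point. While the segment remains in $\Omega$, Taylor's formula keeps the loss below $f(w^\star)+\epsilon-3\epsilon'/4$. It therefore cannot reach $\partial\Omega$, where the loss equals $f(w^\star)+\epsilon$. Hence $\mathcal X_{P_0}(A,\alpha)$ meets $\Omega$ with probability at least $\pi_M$.

By (1), the event that $\mathcal X_P(A,\alpha)$ meets $\Omega$ is open, increasing in $P$, and invariant under orthogonal mixing of the seeds. Apply Lemma 5 with $\min\{\delta,\pi_M\}$ in place of $\delta$. Since $\sqrt{P_0}\le\sqrt{P^\star}+C\sqrt{M^3\ell}$ and $\log(1/\pi_M)\le CM^2\ell$, condition (3) suffices. ∎

### Proof of Theorem 2

Split $w_m=[w_m';w_m'']$ into $k_m$ and $d_m-k_m$ coordinates, and split $V_m=[V_m';V_m'']$ in the same way. Let $e$ denote the first coordinate vector. Define

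$$f(w)=\sum_m\Big(\frac L2\|w_m'-R_me\|^2+\frac{\tau_m}{2(d_m-k_m)}\|w_m''\|^2\Big).$$

Its minimizer has loss zero, and Assumption 1 and Condition 1 hold. Put $t=\sqrt{2\log(6M/\delta)}$. For a large enough constant in (4),

$$\sqrt P+(4t+3)\sqrt M<(1-\beta)^2\sqrt{P^\star}.\tag{11}$$

*Step 1: necessary conditions.* Call a tuple of nonzero vectors $z_1,\dots,z_M\in\mathbb R^P$ *admissible* if

$$\dim\operatorname{span}\{z_m:m\in\mathcal B\}\le r(\mathcal B)\ \text{ for all }\mathcal B,\qquad(1-\beta)^2\sum_m\tau_m\|z_m\|^2\le2\epsilon.$$

For such a tuple, write $\hat z_m=z_m/\|z_m\|$ and $\mu_m=R_m/\|z_m\|$.

By (11), $\sqrt P+t\le\beta\sqrt{d_m-k_m}$. So by (F1), except with probability $Me^{-t^2/2}$,

$$\|V_m''z\|\ge(1-\beta)\sqrt{d_m-k_m}\,\|z\|\quad\text{for all }m\text{ and }z.$$

Introduce independent scalar Gaussians $\gamma_m$. Except with probability $Me^{-t^2/2}$, all are at most $t$.

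Suppose both events hold, and suppose $f(w)<\epsilon$ for some $\alpha$ and some $w\in\mathcal X_P(A,\alpha)$. Write $w_m=V_mz_m$ with $z_m=\alpha_m\Theta b_m$. Then $\|V_m'z_m-R_me\|<\beta R_m$, so $z_m\ne0$. The tuple is admissible and satisfies

$$\|V_m'\hat z_m-\mu_me\|+\gamma_m<\beta\mu_m+t,\qquad m\in\mathcal M.\tag{12}$$

*Step 2: comparison.* We apply (F2) to one block at a time; see [22] for a related multi-block comparison. For block $m$, condition on the variables of the other blocks. Index the family by the admissible tuples that satisfy the other $M-1$ current constraints.

After $M$ applications, the probability that some admissible tuple satisfies (12) is at most the probability that some admissible tuple satisfies

$$\|g_m-\mu_me\|-\langle\xi_m,\hat z_m\rangle<\beta\mu_m+t,\qquad m\in\mathcal M.\tag{13}$$

Here $g_m\in\mathbb R^{k_m}$ and $\xi_m\in\mathbb R^P$ are independent Gaussians.

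*Step 3: the rank obstruction.* Let $\Xi=[\xi_1,\dots,\xi_M]$. By (F1), the following statements all hold except with probability $(3M+1)e^{-t^2/2}$:

- The first coordinate of each $g_m$ has magnitude at most $t$.
- Its remaining coordinates have norm at least $\sqrt{k_m}-2-t$.
- $\|\Xi\|_{op}\le\sqrt P+\sqrt M+t$.

Suppose they hold and that an admissible tuple satisfies (13). Put $n_m=k_m+\mu_m^2$. Then $\|g_m-\mu_me\|\ge\sqrt{n_m}-2t-2$, so

$$(1-\beta)\sqrt{n_m}\le|\langle\xi_m,\hat z_m\rangle|+3t+2.$$

Let $\Pi_{\mathcal B}$ project onto the span of $\{z_m:m\in\mathcal B\}$. Then

$$\sum_{m\in\mathcal B}\langle\xi_m,\hat z_m\rangle^2\le\|\Pi_{\mathcal B}\Xi\|_F^2\le r(\mathcal B)\|\Xi\|_{op}^2.$$

By Minkowski's inequality, every nonempty $\mathcal B$ satisfies

$$(1-\beta)\Big(\frac1{r(\mathcal B)}\sum_{m\in\mathcal B}n_m\Big)^{1/2}\le\sqrt P+(4t+3)\sqrt M.\tag{14}$$

By admissibility, there is a split of $\epsilon$ with $\epsilon_m\ge(1-\beta)^2\tau_m\|z_m\|^2/2$. For this split,

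$$k_m+\frac{\tau_mR_m^2}{2\epsilon_m}\le\frac{n_m}{(1-\beta)^2}.$$

By (2), the left side of (14) is therefore at least $(1-\beta)^2\sqrt{P^\star}$ for some $\mathcal B$. This contradicts (11).

Hence the probability that $f<\epsilon$ somewhere on $\mathcal X_P(A,\alpha)$, for some $\alpha$, is at most $(5M+1)e^{-t^2/2}\le\delta$. ∎
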